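# On the disjunctive rank of matrix cuts

Claude

*Autonomous unpublished manuscript*

**Abstract**

A $k$-term disjunctive cut for a polytope $P\subseteq[0,1]^n$ is an inequality that holds on the intersection of $P$ with each of $k$ convex sets covering the 0-1 vectors. We observe that cuts with $2n+1$ terms imply all matrix cuts of Lovász and Schrijver, including the semi-definite ones. We prove that a linear number of terms is needed, even when many iterations are allowed. There is an $\varepsilon>0$ and, for every $n$ divisible by 36, a polytope given by $2n$ sparse inequalities with the following properties. One iteration of the linear matrix-cut operator shows that it contains no 0-1 vector, but for every $k$ with $2\le k\le\varepsilon n$ the closure under all $k$-term cuts needs $\Theta(n/\log k)$ iterations. No polytope in the cube needs more than this order. In particular, the Chvátal, split and lift-and-project ranks of these polytopes are linear in $n$. We obtain the same separation, with at most 20 matrix-cut iterations, for the subtour relaxations of certain non-Hamiltonian graphs.

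*Key words.* Matrix cuts, disjunctive programming, rank of polytopes, aggregation, discrepancy, traveling salesman problem.

---

There are two standard ways to strengthen a linear relaxation of a 0-1 program. The first is to cover the 0-1 vectors by a few convex sets and to look for inequalities that hold on each piece of the relaxation. This is the disjunctive principle of Balas (1979). It accounts for Gomory-Chvátal cuts, split cuts, lift-and-project cuts, knapsack cuts and cuts from relaxations with several rows. The second way, due to Lovász and Schrijver (1991), is to multiply the constraints by the variables and to treat the products as the entries of a matrix.

Cook and Dash (2001) compared the two approaches by counting iterations. They found a polytope in $n$-space with Chvátal rank 1 on which even the semi-definite matrix-cut operator needs $n$ iterations, the largest possible number. They also noted that the comparison can go the other way. We ask how far it can go. Can disjunctive cuts reproduce one round of matrix cuts in a moderate number of rounds, and how many terms must the disjunctions have?

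Single applications of many closures were compared by Cornuéjols and Li (2001), and Au and Tunçel (2009) showed that matrix cuts can be stronger than lift-and-project cuts on stable set relaxations. Linear lower bounds on the Chvátal and split ranks of polytopes without 0-1 vectors were proved by Chvátal, Cook and Hartmann (1989), Cornuéjols and Li (2002) and Buresh-Oppenheim et al. (2006). The cropped cube, the Tseitin formulas and the random formulas used there do not separate the two approaches, because they are also hard for matrix cuts (for the cropped cube, see Cook and Dash (2001) and Goemans and Tunçel (2001)).

Less is known about general disjunctions. Bodur et al. (2018) bounded the rank of packing and covering problems, under cuts from $k$ aggregated rows, in terms of the logarithm of the integrality gap. Communication arguments (Impagliazzo, Pitassi and Urquhart (1994), Göös and Pitassi (2018)) apply to arbitrary sound inferences, but they pay separately for each premise. Fleming et al. (2021) obtained linear depth bounds for inferences with two premises. The length of proofs, which we do not consider here, was compared for the two approaches by Oliveira and Pudlák (2019).

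We answer both questions up to constant factors. For every polytope in $[0,1]^n$, one round of cuts with $2n+1$ terms is at least as strong as the combined semi-definite and Gomory-Chvátal operator of Cook and Dash. On the other hand, we construct polytopes without 0-1 vectors that are emptied by one round of *linear* matrix cuts, and that need $\Omega(n/\log k)$ rounds of $k$-term cuts whenever $2\le k\le\varepsilon n$. Enumerating the values of $\lfloor\log k\rfloor$ variables per round always finishes in $O(n/\log k)$ rounds. Thus, on these polytopes, arbitrary disjunctions with up to $\varepsilon n$ terms gain only a constant factor over enumeration, while $2n+1$ terms finish at once. There is no restriction on the coefficients of the disjunctions or on the effort needed to find them.

The lower bound comes from a general theorem on polytopes whose partial solutions can be extended in small independent blocks. Extending partial solutions along closed sets in an expander is a familiar device; see Buresh-Oppenheim et al. (2006) and Alekhnovich, Arora and Tourlakis (2005). The new step is a rounding procedure that satisfies $k$ arbitrary valid inequalities at once, while using up only $O(\log k)$ of the room available for extensions. It combines the counting argument of Beck and Fiala (1981) with an exponential potential of the kind used by Levy, Ramadas and Rothvoss (2017) and Bansal (2019).

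Section 1 defines the operators and Section 2 relates them. The general lower bound is proved in Section 3. Section 4 contains the separating examples, and Section 5 transfers them to the traveling salesman problem. We write $\log$ for the logarithm to base 2, and we make no attempt to optimize constants.

## 1 Matrix cuts and disjunctive cuts

Let $Q_n=[0,1]^n$ and let $P\subseteq Q_n$ be a polytope. Its *integer hull* $P_I$ is the convex hull of its 0-1 vectors. For $x\in R^n$ put $\bar x=(1,x)\in R^{n+1}$, where the new co-ordinate has index 0. Let $\bar P$ be the cone generated by $\{\bar x:x\in P\}$.

Consider matrices $Y$ that satisfy

$$Ye_0=Y^Te_0=\mathrm{diag}(Y)=\bar x,\qquad Ye_i\in\bar P,\quad Y(e_0-e_i)\in\bar P\quad(1\le i\le n).\tag{1}$$

The set of $x$ for which such a $Y$ exists is $N_0(P)$. Requiring $Y$ to be symmetric gives $N(P)$, and requiring it to be symmetric and positive semi-definite gives $N_+(P)$. We write $P'$ for the Gomory-Chvátal closure. The combined operator of Cook and Dash is $N_*(P)=N_+(P)\cap P'$.

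The *rank* of $P$ with respect to an operator is the least number of iterations that produces $P_I$. The ranks for $N_0$, $N$ and $N_+$ are called the *non-commutative*, *commutative* and *semi-definite* ranks.

For $J\subseteq\{1,\dots,n\}$, let $P_J$ be the convex hull of the points of $P$ that are integral on $J$. We use two standard facts (Lovász and Schrijver (1991), Balas, Ceria and Cornuéjols (1993)):

$$N_0(P)=\bigcap_i P_{\{i\}},\qquad (P_J)_{J'}=P_{J\cup J'}.\tag{2}$$

Thus $N_0(P)$ is the lift-and-project closure, and $N^{|J|}(P)\subseteq P_J$.

A *$k$-term disjunction* is a family of convex sets $Z_1,\dots,Z_k$ whose union contains $\{0,1\}^n$. Define

$$D_k(P)=\bigcap\ \mathrm{conv}\big((P\cap Z_1)\cup\dots\cup(P\cap Z_k)\big),\tag{3}$$

where the intersection runs over all $k$-term disjunctions. The set $D_2(P)$ is contained in $N_0(P)$, in $P'$, and in the split closure of Cook, Kannan and Schrijver (1990). A cut derived from $t$ splits simultaneously is valid for $D_{2^t}(P)$. An intersection cut from a lattice-free polyhedron with $k$ facets is valid for $D_k(P)$.

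It is convenient to work with a slightly stronger operator, the 0-1 version of the $k$-aggregation closure of Bodur et al. (2018). Define

$$A_k(P)=\bigcap\ \mathrm{conv}\{x\in\{0,1\}^n: a_j^Tx\le\beta_j,\ j=1,\dots,k\},\tag{4}$$

where the intersection runs over all systems of $k$ inequalities valid for $P$.

In (3) we may replace each $Z_j$ by the convex hull of its 0-1 vectors. Both intersections therefore involve only finitely many polytopes, and $A_k(P)$ and $D_k(P)$ are polytopes lying between $P_I$ and $P$. All the operators above preserve inclusion.

## 2 Basic properties

The operators (3) and (4) differ by at most one term.

**Lemma 2.1** *For every polytope $P\subseteq Q_n$ we have $D_{k+1}(P)\subseteq A_k(P)\subseteq D_k(P)$.*

**Proof:** Take $k$ inequalities valid for $P$. The $k$ open half-spaces on which they fail miss $P$. Together with the convex hull of the 0-1 solutions of the system, they form a disjunction with $k+1$ terms. This proves the first inclusion.

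For the second, let $Z_1,\dots,Z_k$ be polytopes covering $\{0,1\}^n$, and let $c^Tx\le d$ hold on each $P\cap Z_j$. Let $W_j$ be the convex hull of the 0-1 vectors in $Z_j$ that violate this inequality. Then $W_j\cap P=\emptyset$, so some inequality valid for $P$ fails everywhere on $W_j$. Every 0-1 solution of these $k$ inequalities satisfies $c^Tx\le d$. □

**Proposition 2.2** *For every polytope $P\subseteq Q_n$ we have $D_{2n+1}(P)\subseteq A_{2n}(P)\subseteq N_*(P)$.*

**Proof:** Clearly $A_{2n}(P)\subseteq A_1(P)\subseteq P'$. Let $x\in Q_n\setminus N_+(P)$. Consider the matrices $Y=\sum_v p_v\bar v\bar v^T$, where $p$ ranges over the probability distributions on $\{0,1\}^n$ with mean $x$. They are symmetric and positive semi-definite, and they satisfy the equations in (1). Hence the tuples $(Ye_i,\,Y(e_0-e_i))_{i=1}^n$ form a compact convex set disjoint from the cone $\bar P^{\,2n}$.

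By separation, there are vectors $u_i,u_i'$, non-negative on $\bar P$, such that for every such $p$

$$\sum_v p_v\sum_{i=1}^n\big(v_i\,u_i^T\bar v+(1-v_i)\,u_i'^T\bar v\big)<0.$$

So $x$ is not a convex combination of 0-1 solutions of the $2n$ valid inequalities $u_i^T\bar v\ge0$, $u_i'^T\bar v\ge0$. Thus $x\notin A_{2n}(P)$. The remaining inclusion is Lemma 2.1. □

**Lemma 2.3** *If $k\ge2$, every polytope in $Q_n$ has rank at most $\lceil n/\lfloor\log k\rfloor\rceil$ with respect to $D_k$ and to $A_k$.*

**Proof:** If $|J|\le\log k$, then $A_k(P)\subseteq D_k(P)\subseteq P_J$. Partition the co-ordinates into such sets and apply (2). □

**Lemma 2.4** *Let $f$ be an affine map that sends 0-1 vectors to 0-1 vectors. If $P$ and $T$ are polytopes in the respective cubes and $f(P)\subseteq T$, then $f(A_k^t(P))\subseteq A_k^t(T)$ for all $t$.*

**Proof:** A system of $k$ inequalities valid for $T$ pulls back to a system valid for $P$, and $f$ sends the 0-1 solutions of the latter to 0-1 solutions of the former. This gives the case $t=1$, and induction gives the rest. □

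## 3 A lower bound on the rank

In this section we replace $x$ by $2x-\mathbf 1$. The cube becomes $[-1,1]^n$, and the 0-1 vectors become *sign vectors*. The restriction of $x$ to a set $B$ of co-ordinates is written $x_B$, and $\|\cdot\|$ is the Euclidean norm.

Let $\mathrm{cl}$ be a closure operator (extensive, monotone and idempotent) on the subsets of $\{1,\dots,n\}$, with $\mathrm{cl}(\emptyset)=\emptyset$. Fix $s>0$, an integer $b\ge1$, and $0<\delta\le\frac12$. Call a set *small* if it equals $\mathrm{cl}(X)$ for some $X$ with $|X|\le s$. Suppose that on each small set certain sign vectors are declared *legal*, and that the empty vector is legal. We call these data an *$(s,b,\delta)$-scheme* for $P$ if the following conditions hold.

**(E1)** If $x_C$ is legal on a small set $C$ and $|x_i|\le2\delta$ for all $i\notin C$, then $x\in P$.

**(E2)** The restriction of a legal vector to a small subset is legal.

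**(E3)** If $X\subseteq X'$ and $|X'|\le s$, then $\mathrm{cl}(X')\setminus\mathrm{cl}(X)$ can be partitioned into *blocks* of size at most $b$. Each block $B$ carries a set $\Pi_B\subseteq\{-1,1\}^B$ of *patterns* with $[-2\delta,2\delta]^B\subseteq\mathrm{conv}(\Pi_B)$. Every legal vector on $\mathrm{cl}(X)$, extended by any choice of one pattern per block, is legal on $\mathrm{cl}(X')$.

**Theorem 3.1** *For all $b$ and $\delta$ there is a $\kappa>0$ with the following property. If $P$ has an $(s,b,\delta)$-scheme and $1\le k\le\delta^2s/1026$, then $A_k^t(P)$ contains the center of the cube for every integer $t$ with $0\le t\le\kappa s/\log(k+1)$.*

The proof occupies the rest of the section. Fix the scheme and $k$, and put

$$\eta=\frac{\delta}{128b^2},\qquad m=\Big\lceil\frac{4b}{\delta}\Big(\frac{\ln(k+1)}{\eta}+10b\Big)\Big\rceil,\qquad \Lambda=\Big(b+1+\frac{6b}{\delta}\Big)m.\tag{5}$$

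For fixed $b$ and $\delta$ we have $\Lambda=O(\log(k+1))$.

A *state* is a pair $(X,x)$ such that $|X|\le s$, the vector $x$ is legal on $\mathrm{cl}(X)$, and $|x_i|\le2\delta$ elsewhere. Its *cost* is

$$|X|+\delta^{-2}\sum_{i\notin\mathrm{cl}(X)}x_i^2 .$$

For $0\le t\le s$, let $K_t$ be the convex hull of the points $x$ of all states of cost at most $t$. By (E1) we have $\mathbf 0\in K_t\subseteq P$.

A state is *reduced* if $|x_i|\le\delta$ outside $\mathrm{cl}(X)$. The reduced states of cost at most $t$ already generate $K_t$. To see this, add to $X$ every $i\notin\mathrm{cl}(X)$ with $|x_i|>\delta$. Each such index contributed more than 1 to the cost. On each block supplied by (E3), write $x_B$ as a convex combination of patterns. This expresses $x$ as a convex combination of points of reduced states whose cost is no larger.

We first describe some moves that raise the cost by at most $\Lambda$.

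**Lemma 3.2** *Let $(X,x)$ be a reduced state of cost at most $t\le s-\Lambda$. Let $X=X_0\subseteq\dots\subseteq X_T$ with $|X_T|\le s$, and take the blocks given by (E3) for the consecutive pairs. Let $q$ vanish on $\mathrm{cl}(X)$ and satisfy*

$$\|q\|_\infty\le\delta,\qquad \|q\|^2\le\delta^2m,\qquad x^Tq\le3\delta bm.\tag{6}$$

*Let $S$ be a union of at most $m$ blocks. If $x'$ equals a pattern on each block in $S$ and equals $x+q$ outside $S$, then $x'\in K_{t+\Lambda}$.*

**Proof:** The set $C=\mathrm{cl}(X\cup S)$ is small and is contained in $\mathrm{cl}(X_T)$. On each block $B$ outside $S$, choose a random pattern with mean $(x+q)_B$. Together with the entries of $x'$ on $\mathrm{cl}(X)\cup S$, these patterns form a legal vector on $\mathrm{cl}(X_T)$. Keep its entries on $C$, and use $x+q$ outside $C$.

By (E2) this is a random state with first component $X\cup S$, and its mean is $x'$. Its cost is at most

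$$|X|+bm+\delta^{-2}\sum_{i\notin\mathrm{cl}(X)}(x_i+q_i)^2\le t+bm+\frac{6bm}{\delta}+m=t+\Lambda.\qquad\square$$

The bound does not depend on $T$. We will create many blocks in order to deal with $k$ inequalities, but each inequality will be compared with a move that involves at most $m$ of them.

The next lemma is the rounding step. Let $F\subseteq\{1,\dots,n\}$ and let $y,g_1,\dots,g_k\in[-1,1]^F$. For $w\in[-1,1]^F$ define

$$\psi_j(w)=\eta\,g_j^T(w-y)-4b\eta^2\sum_{i\in F}g_{ji}^2(w_i-y_i)^2,\qquad \Phi(w)=\sum_{j=1}^ke^{\psi_j(w)}+\frac1n\sum_{i\in F}(1-w_i^2).\tag{7}$$

**Lemma 3.3** *Take disjoint sets $B\subseteq F$ of size at most $b$, each with a set $\Pi_B$ of sign vectors. Suppose $w$ minimizes $\Phi$ when each $w_B$ ranges over $\mathrm{conv}(\Pi_B)$, the other co-ordinates are fixed, and $\rho\ge1$ linear equations are imposed. Then $w_B\notin\Pi_B$ for fewer than $2\rho$ of the sets $B$.*

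**Proof:** Suppose there are $\nu\ge2\rho$ such sets. For each of them choose $d_B\ne0$, supported on $B$, such that $w_B$ can be moved in both directions $\pm d_B$ within $\mathrm{conv}(\Pi_B)$. The second derivative of $\Phi$ at $w$ in the direction $\sum_B\tau_Bd_B$ is $\tau^TM\tau-\sum_B\Delta_B\tau_B^2$, where

$$M_{BB'}=\sum_je^{\psi_j}(\nabla\psi_j^Td_B)(\nabla\psi_j^Td_{B'}),\qquad \Delta_B=8b\eta^2\sum_je^{\psi_j}\sum_{i\in B}g_{ji}^2d_{Bi}^2+\frac2n\|d_B\|^2 .$$

Since $16b\eta\le1$, we have $|\partial_i\psi_j|\le2\eta|g_{ji}|$. The Cauchy-Schwarz inequality then gives $M_{BB}<\Delta_B/2$.

Scale the vectors $d_B$ so that $\Delta_B=1$. The matrix $M$ is positive semi-definite with trace less than $\nu/2$. Hence $M-I$ is negative definite on a subspace of dimension greater than $\nu/2\ge\rho$. This subspace contains a non-zero $\tau$ whose direction preserves the $\rho$ equations. Small steps both ways in this direction are feasible and the second derivative is negative, which contradicts minimality. □

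We now come to the main step.

**Lemma 3.4** *Suppose $t\ge0$, $t+\Lambda\le s$ and $t+513k/\delta^2\le s$. If a polytope $R$ in the cube contains $K_{t+\Lambda}$, then $A_k(R)$ contains $K_t$.*

**Proof:** Fix a reduced state $(X,x)$ of cost at most $t$, a system of $k$ inequalities valid for $R$, and a linear objective function. By separation, it suffices to find a sign vector that satisfies the system and has objective value at least that of $x$.

Our sign vector will agree with $x$ on $\mathrm{cl}(X)$. Let $F$ be the set of remaining co-ordinates and put $y=x_F$, so that $\|y\|_\infty\le\delta$. After substituting the fixed values, we write the inequalities as $a_j^Tw\le\beta_j$ and the objective as $c^Tw$, with $w\in R^F$.

*Decomposing the inequalities.* Let $q_j\in R^F$ maximize $a_j^Tq$ subject to (6). The point $q=0$ satisfies (6) strictly, so the Karush-Kuhn-Tucker conditions give

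$$a_j=\lambda_jy+r_j,\qquad r_j=\mu_jq_j+h_j,\qquad \lambda_j,\mu_j\ge0,\tag{8}$$

where

$$\lambda_j(y^Tq_j-3\delta bm)=0,\qquad \mu_j(\|q_j\|^2-\delta^2m)=0,\qquad h_{ji}q_{ji}=\delta|h_{ji}|\quad(i\in F).\tag{9}$$

On the support of $h_j$ we have $|q_{ji}|=\delta$ and $|r_{ji}|=\mu_j\delta+|h_{ji}|$. In particular, this support has at most $m$ elements.

A block is *heavy for $j$* if it meets the support of $h_j$. For such a block define the *loss*

$$\ell_{jB}(w)=\max_{\pi\in\Pi_B}r_{jB}^T\pi-r_{jB}^Tw_B .$$

For $w_B\in\mathrm{conv}(\Pi_B)$ we have

$$0\le\ell_{jB}(w)\le2\|r_{jB}\|_1,\qquad \ell_{jB}(y)\ge\delta\|r_{jB}\|_1.\tag{10}$$

The last inequality holds because $y_B+[-\delta,\delta]^B\subseteq\mathrm{conv}(\Pi_B)$.

*The first phase.* We maintain a point $w$, a growing set $X'\supseteq X$, and a partition of $\mathrm{cl}(X')\setminus\mathrm{cl}(X)$ into blocks. On $U=F\setminus\mathrm{cl}(X')$ we keep $w=y$, and on each block we keep $w_B\in\mathrm{conv}(\Pi_B)$. A block is *settled* once $w_B\in\Pi_B$, and a settled block is never moved again. Initially $w=y$ and $X'=X$. In (7) we start with $g_j=q_j/\delta$, and we have $\Phi(w)\le k+1$.

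Put $\omega_j=\sum_{i\in U}|h_{ji}|$. Call $j$ *live* if the sum of $\ell_{jB}(w)$ over the settled blocks heavy for $j$ is less than $4\omega_j$. The *load* of a co-ordinate $i\in U$ is

$$z_i=\sum_{j\text{ live}}\frac{|h_{ji}|}{\omega_j}.$$

As long as some load exceeds $\delta/32$, we perform the following step, numbered $\tau=1,2,\dots$.

1. Choose $i\in U$ with $z_i>\delta/32$. Add it to $X'$ and create the new blocks given by (E3). Let $B_\tau$ be the block containing $i$.

2. For every new block $B$ and every $j$ for which it is heavy, reset $g_{jB}=r_{jB}/(2\|r_{jB}\|_1)$. This leaves $\Phi(w)$ unchanged, since $w_B=y_B$.

3. Define the affine function
$$f_\tau(w)=\frac1{z_i}\sum_{j\text{ live},\ h_{ji}\ne0}\ \frac{|h_{ji}|}{\omega_j}\cdot\frac{\ell_{jB_\tau}(w)}{\|r_{jB_\tau}\|_1},\tag{11}$$
where $z_i$, $\omega_j$ and the set of live indices are taken at the start of the step.

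4. Minimize $\Phi$ over the unsettled blocks, keeping $c^Tw$, $y^Tw$ and $f_1(w)+\dots+f_\tau(w)$ at their current values.

By Lemma 3.3, at most five blocks are unsettled after each step.

*The first phase is short.* By (10), we have $f_\tau(w)\ge\delta$ at the moment when $f_\tau$ is defined. After $T$ steps, therefore, $\sum_{\tau\le T}f_\tau(w)\ge\delta T$.

For an upper bound, fix $j$ and consider its summands in (11) over all steps, without the factors $1/z_i$. Each summand is at most 2. It is also at most $\ell_{jB_\tau}(w)/\omega_j$, with $\omega_j$ taken at step $\tau$. Let $\tau^*\le T$ be the last step at whose start $j$ was live. Since $\omega_j$ never increases, the blocks already settled at that moment contribute less than 4 in total. There are at most six other summands, one for $B_{\tau^*}$ and one for each block that was then unsettled. So the summands of $j$ add up to at most 16.

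Each factor $1/z_i$ is less than $32/\delta$. It follows that $\delta T\le16k\cdot32/\delta$, that is,

$$T\le512k/\delta^2 .$$

Hence $|X'|$ never exceeds $s$, and the phase ends with all loads at most $\delta/32$. From now on $U$, $\omega_j$, the live indices and the heavy blocks are those at the end of this phase. The vectors $g_j$ do not change again. Each was reset on at most $m$ blocks, so $\|g_j\|^2\le2m$.

*The second phase.* Make each co-ordinate in $U$ an unsettled block with patterns $\pm1$. Call a live index $j$ *active* if the sum of $|h_{ji}|$ over the unsettled $i\in U$ exceeds $\delta\omega_j/2$. If $\nu$ blocks are unsettled, the bound on the loads shows that at most $\nu/16$ indices are active.

While $\nu\ge6$, minimize $\Phi$ over the unsettled blocks, keeping fixed $c^Tw$, $y^Tw$, and $h_{jU}^Tw_U$ for each active $j$. By Lemma 3.3, the number of unsettled blocks falls below $4+\nu/8<\nu$. Eventually $\nu\le5$, and then no index is active. On each remaining unsettled block choose a pattern that maximizes $c$. We obtain a sign vector $\sigma$ with

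$$c^T\sigma\ge c^Ty,\qquad y^T(\sigma-y)\le10\delta b\le\delta bm.\tag{12}$$

Before this last rounding we had $\Phi(w)\le k+1$, and hence $\psi_j(w)\le\ln(k+1)$. By (5) and (7),

$$g_j^T(\sigma-y)\le\frac{\ln(k+1)}{\eta}+32b\eta m+10b\le\frac{\delta m}{2b}.\tag{13}$$

We also claim that

$$h_{jU}^T(\sigma-y)_U\le\delta\omega_j+\frac12\sum_{B\text{ heavy for }j}\ell_{jB}(\sigma).\tag{14}$$

If $j$ is not live, the left side is at most $2\omega_j$ and the sum on the right is at least $4\omega_j$. If $j$ is live, then $h_{jU}^T(w-y)_U$ is still zero at the first moment when $j$ is not active. The co-ordinates of $U$ that move afterwards carry total weight at most $\delta\omega_j/2$, and each moves by at most 2. This proves (14).

*The sign vector satisfies the system.* Fix $j$ and omit it from the notation. Let $S$ be the union of the heavy blocks; there are at most $m$ of them, and the sums below run over them. Define $p\in R^F$ by setting $p=q$ outside $S$ and letting $(y+p)_B$ be a pattern of loss zero on each heavy block. Lemma 3.2, applied to the blocks of the first phase, gives $a^T(y+p)\le\beta$. It is therefore enough to show that $a^T(\sigma-y)\le a^Tp$. We treat the two terms of $a=\lambda y+r$ separately.

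Suppose $\lambda>0$. On $S$ we have $|p_i-q_i|\le1+2\delta\le2$, so (9) and (12) give

$$y^Tp\ge y^Tq-2\delta|S|\ge\delta bm\ge y^T(\sigma-y).$$

This takes care of the first term.

For the second term, (9) gives

$$r^Tp=\sum_B\ell_B(y)+\mu\|q_{F\setminus S}\|^2+\delta\omega .$$

Put $\alpha_B=\mu\delta/(2\|r_B\|_1)$, so that $0\le\alpha_B\le\frac12$. On a heavy block we have $r_B=\mu\delta g_B+(1-\alpha_B)r_B$, and outside $S$ we have $r=\mu\delta g+h$. Hence

$$r^T(\sigma-y)=\mu\delta\,g^T(\sigma-y)+\sum_B(1-\alpha_B)\big(\ell_B(y)-\ell_B(\sigma)\big)+h_U^T(\sigma-y)_U .$$

Subtracting, and using (13) and (14), we obtain

$$r^Tp-r^T(\sigma-y)\ge\sum_B\alpha_B\ell_B(y)+\mu\|q_{F\setminus S}\|^2-\frac{\mu\delta^2m}{2b}.$$

By (10), $\alpha_B\ell_B(y)\ge\mu\delta^2/2\ge\mu\|q_B\|^2/(2b)$. The right side is thus at least $\mu(\|q\|^2-\delta^2m)/(2b)$, which is zero by (9). □

**Proof of Theorem 3.1:** We have $K_{s/2}\subseteq P$ and $513k/\delta^2\le s/2$. Lemma 3.4 and induction give $\mathbf 0\in K_{s/2-t\Lambda}\subseteq A_k^t(P)$ for every integer $t$ with $0\le t\le s/(2\Lambda)$. The theorem follows from (5). □

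## 4 Polytopes of commutative rank one

Our examples are built on bipartite graphs whose small subgraphs are very sparse. The existence of such graphs is standard, and we include the short argument.

**Lemma 4.1** *There is a $\gamma>0$ such that, for every $n$ divisible by 36, there is a simple 18-regular bipartite graph on $n$ vertices in which every set of $t\le\gamma n$ vertices spans at most $26t/25$ edges.*

**Proof:** Replace each vertex of $K_{18,18}$ by $n/36$ vertices, and each edge by an independent random perfect matching. For $1\le t\le\gamma n$ put $j=\lfloor26t/25\rfloor+1\le2t$. If $\gamma$ is small, any $j$ prescribed pairs are all edges with probability at most $(72/n)^j$. The probability that some $t$ vertices span $j$ edges is then at most

$$\Big(\frac{en}{t}\Big)^t\Big(\frac{et^2}{2j}\Big)^j\Big(\frac{72}{n}\Big)^j\le\Big(36e^2\Big(\frac{36et}{n}\Big)^{1/25}\Big)^t\le3^{-t}.$$

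These bounds sum to less than 1. □

Fix such a graph, with sides $V_1$ and $V_2$. Write $\Gamma(v)$ for the set of neighbors of $v$, and $x(W)$ for $\sum_{u\in W}x_u$. Let $P_n$ be the set of $x\in Q_n$ satisfying

$$0\le x(\Gamma(v))-13x_v\le5\quad(v\in V_1),\qquad 6\le x(\Gamma(v))\le12\quad(v\in V_2).\tag{15}$$

In the co-ordinates of Section 3, which we use in the proofs below, these constraints read

$$|x(\Gamma(v))-13x_v|\le5\quad(v\in V_1),\qquad |x(\Gamma(v))|\le6\quad(v\in V_2).\tag{16}$$

In a solution, each vertex of $V_1$ would agree with at least 13 of its neighbors, and each vertex of $V_2$ with at most 12. Counting the agreeing edges from both sides gives a contradiction. The symmetry of the matrix $Y$ allows $N$ to carry out this count.

**Lemma 4.2** $N(P_n)=\emptyset$.

**Proof:** A symmetric matrix satisfying (1) defines a linear functional $E$ on polynomials of degree at most 2. It satisfies $E[1]=E[x_v^2]=1$, and $E[(1\pm x_v)u]\ge0$ for every affine function $u$ that is non-negative on $P_n$.

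Suppose $|u|\le d$ on $P_n$. Since $(1+x_v)(d-u)+(1-x_v)(d+u)=2d-2x_vu$, and likewise for $-u$, we get $|E[x_vu]|\le d$. Applied to (16), this gives

$$E[x_v\,x(\Gamma(v))]\ge8\quad(v\in V_1),\qquad E[x_v\,x(\Gamma(v))]\le6\quad(v\in V_2).$$

Summing the left side over $V_1$ or over $V_2$ gives the same quantity, the sum of $E[x_ux_v]$ over all edges $uv$. As $|V_1|=|V_2|$, this is impossible. □

We now build a scheme for $P_n$. Write $\Gamma[v]=\Gamma(v)\cup\{v\}$. Call a set $C$ of vertices *closed* if $\Gamma[v]\subseteq C$ holds for every $v\in C\cap V_1$ and for every vertex $v$ with at least three neighbors in $C$. An intersection of closed sets is closed. Let $\mathrm{cl}(X)$ be the least closed set containing $X$, and put $s=\gamma n/2000$.

**Lemma 4.3** *If $|X|\le s$, then $|\mathrm{cl}(X)|\le1950|X|\le\gamma n$.*

**Proof:** Assume $X\ne\emptyset$. We grow a set $C$, starting from the empty set. To *expand* $v\in V_1$ means to add $\Gamma[v]$ to $C$. To expand $v\in V_2$ means to add all vertices within distance 2 of $v$. An expansion adds at most 325 vertices, and after it every vertex of $C\cap V_1$ has all its neighbors in $C$.

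First expand the vertices of $X$. Then, as long as some $v$ has three neighbors in $C$ and $\Gamma[v]\not\subseteq C$, expand $v$. The final set is closed, so it suffices to show that there are fewer than $5|X|$ expansions of the second kind.

Suppose otherwise, and consider the first $5|X|$ of them. When such a $v$ is expanded, three of its neighbors are joined to previously expanded vertices by paths of length at most 2. We take the paths that caused these neighbors to be added. They avoid $v$, because an expanded vertex $u$, or the middle vertex $u$ of one of the paths, already has $\Gamma[u]\subseteq C$. We thus have three paths of length at most 3 from $v$ to previously expanded vertices, with different first edges.

Form a graph from $X$ and all these paths. It has $t\le|X|+7\cdot5|X|=36|X|$ vertices. Every vertex outside $X$ has degree at least 2, and $5|X|$ of these have degree at least 3. The number of edges is therefore at least $t-|X|+\frac52|X|\ge25t/24$. This contradicts Lemma 4.1. □

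Call a vertex $v$ *full* in a closed set $C$ if $\Gamma[v]\subseteq C$. A vertex that is not full has at most two neighbors in $C$, and a vertex of $V_1$ is full exactly when it belongs to $C$. Declare a sign vector on $C$ to be legal if it satisfies (16) at every full vertex.

**Lemma 4.4** *These definitions give an $(s,\,210,\,1/6300)$-scheme for $P_n$.*

**Proof:** Condition (E2) is immediate. In (E1), the constraint of a full vertex holds by legality. At any other vertex the left side of (16) is at most $2+62\delta<5$.

For (E3), let $C\subseteq C'$ be small sets. Call a vertex *newly full* if it is full in $C'$ but not in $C$. If $W$ is a set of newly full vertices on one side, then $W\cup\Gamma(W)\subseteq C'$. Lemmas 4.1 and 4.3 give

$$18|W|\le\tfrac{26}{25}\big(|W|+|\Gamma(W)|\big),$$

so $|\Gamma(W)|\ge16|W|$. By Hall's theorem, we can assign pairwise disjoint sets of 16 neighbors to the newly full vertices. At most two vertices of each set lie in $C$. Keep 14 that do not, and call them the *children* of the vertex.

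The newly full vertices of $V_1$ are exactly the vertices of $V_1\cap(C'\setminus C)$. A *family* consists of one of them together with its 14 children, and distinct families are disjoint. We partition $C'\setminus C$ into blocks of three kinds.

- For each newly full $v\in V_2$, the families of its 14 children together form a block of size 210.
- Each remaining family is a block.
- Each remaining vertex, necessarily in $V_2$, is a block.

On each block $B$ choose a sign vector $\pi$ that is constant on each family. In a block of the first kind, give seven families each sign. Let $\Pi_B$ consist of $\pi$, $-\pi$, and all vectors obtained from these by changing the sign of one vertex of $V_2$ or of one whole family.

Choose any patterns. A newly full $v\in V_1$ agrees with at least 13 of its children, so $8\le x_v\,x(\Gamma(v))\le18$, which is its constraint in (16). The children of a newly full $v\in V_2$ sum to $0$ or $\pm2$, and $v$ has four other neighbors, so its constraint holds as well. The constraints of vertices that were full in $C$ are unaffected. Hence every extension is legal.

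Finally, averaging suitable pairs of patterns shows that $\mathrm{conv}(\Pi_B)$ contains $\pm e_u$ for each $u\in B\cap V_2$, as well as the incidence vector of each family and its negative. It therefore contains $\pm e_v/15$ for every $v\in B$. Since $|B|\le210$, it contains $[-1/3150,1/3150]^B$. □

**Theorem 4.5** *There is an $\varepsilon>0$ such that, for every $n$ divisible by 36, the polytope $P_n$ defined in (15) has empty integer hull and commutative rank 1, while for every integer $k$ with $2\le k\le\varepsilon n$ its ranks with respect to $D_k$ and $A_k$ lie between*

$$\frac{\varepsilon n}{\log k}\qquad\text{and}\qquad\Big\lceil\frac{n}{\lfloor\log k\rfloor}\Big\rceil .$$

**Proof:** The polytope contains the center of the cube, so Lemma 4.2 gives the first assertion. The lower bound for $A_k$ follows from Theorem 3.1 and Lemma 4.4, and it passes to $D_k$ by Lemma 2.1. The upper bound is Lemma 2.3. □

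Taking $k=2$ gives the following.

**Corollary 4.6** *If $n\ge2/\varepsilon$ is divisible by 36, then $P_n$ has commutative rank 1, and its Chvátal rank, split rank and non-commutative rank are all at least $\varepsilon n$. The bound also holds when the three closures are combined in every iteration.* □

None of these three ranks exceeds $n$ for a polytope in $Q_n$ with empty integer hull. This follows from (2) and, for the Chvátal rank, from Bockmayr et al. (1999).

In the other direction, the first example of Cook and Dash (2001) has semi-definite rank $n$ and has rank 1 with respect to $D_2$. So for every $k$ with $2\le k\le\varepsilon n$, each of the operators $N$ and $D_k$ finishes in one iteration on some polytope for which the other is within a constant factor of its worst case.

## 5 The traveling salesman problem

For a graph $G=(V,E)$, the *subtour relaxation* $H(G)$ is the set of $x\in[0,1]^E$ for which the edges at each vertex have total value 2 and every non-trivial edge cut has total value at least 2. Its 0-1 vectors are the Hamiltonian circuits of $G$.

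Chvátal, Cook and Hartmann (1989) and Cook and Dash (2001) obtained their rank bounds by mapping a hard polytope affinely into $H(G)$. We do the same, but we need the image to be all of $H(G)$, so that the upper bound for $N$ transfers as well. The next lemma achieves this with a graph of linear size. It is related to the theorem of Billera and Sarangarajan (1996) on faces of traveling salesman polytopes, and it uses the exclusive-or construction of Garey, Johnson and Tarjan (1976).

We return to 0-1 co-ordinates. A *clause* is an inequality stating that a sum of literals ($x_i$ or $1-x_i$) in distinct variables is at least 1.

**Lemma 5.1** *Let $T\subseteq Q_d$ be defined by $M$ clauses with at most 19 literals each, and suppose every variable occurs. For every $n\ge c_0M$, where $c_0$ is an absolute constant, there is a graph $G$ with $n$ vertices and maximum degree 3 such that $H(G)=f(T)$. Here each co-ordinate of $f(x)$ is a literal or the constant 1, and every variable appears in $f$.*

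**Proof:** For a clause with $r$ literals, take nodes $(i,a)$ with $0\le i\le r$ and $a\in\mathbb Z_{23}$. The $i$th literal has a *layer* consisting of the *straight* arcs $(i-1,a)\to(i,a)$ and the *shift* arcs $(i-1,a)\to(i,a+1)$. Add the arcs $(r,a)\to(0,a)$ for $a\ne0$. Order the clauses cyclically, and add an arc from the node $(r,0)$ of each clause to the node $(0,0)$ of the next.

Replace each node by a path on three vertices, attaching incoming arcs at one end and outgoing arcs at the other. Call the resulting undirected graph $G_0$. Its degree equations say that in each layer the shift arcs have a common value $\xi$ and the straight arcs have value $1-\xi$, and that all other edges have value 1. We regard $\xi$ as the value of the literal.

Suppose the layers have 0-1 values and each clause has a layer of value 1. The total shift in each clause is then non-zero modulo the prime 23. The path that enters at $(0,0)$ therefore visits all nodes of the clause before it leaves, and we obtain a Hamiltonian circuit. A single clause defines an integral polytope in the cube. Consequently, any layer values that sum to at least 1 in each clause give a convex combination of Hamiltonian circuits of $G_0$.

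To *link* two edges $uu'$ and $vv'$, replace them by paths $u,u_1,\dots,u_4,u'$ and $v,v_1,\dots,v_4,v'$, and join each $u_i$ to $v_i$ through a new vertex $z_i$. The degree equations force the values $\alpha,1-\alpha,\alpha,1-\alpha,\alpha$ along the first path, and similarly with some $\alpha'$ along the second. The cuts around $\{u_i,z_i,v_i:i=1,2\}$ and $\{u_i,z_i,v_i:i=2,3\}$ force $\alpha+\alpha'=1$. When this equation holds, the edge values in the link equal $\alpha$ times a $u$-$u'$ path plus $\alpha'$ times a $v$-$v'$ path, and each of these two paths visits all twelve new vertices.

List the occurrences of each variable $x_j$. For every two consecutive occurrences, link an arc of intended value $x_j$ in the first layer to an arc of intended value $1-x_j$ in the second. In the first layer use an arc whose tail has $a=3$, and in the second an arc whose tail has $a=2$. No arc is used twice. Call the resulting graph $G$. It has maximum degree 3 and $O(M)$ vertices. By subdividing an edge of value 1 in $G_0$ at the outset, we can make the number of vertices exactly $n$.

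Every point of $H(G)$ now has the form $f(x)$ with $x\in Q_d$. The cut around the nodes $(0,1),\dots,(r,1)$ of a clause has value twice the sum of its literals. Hence $x\in T$.

Conversely, let $x\in T$ and consider a non-trivial cut of $G$. If the cut separates two vertices of $G_0$, then the description of a link by two paths shows that its value is at least that of the induced cut of $G_0$, which is at least 2. Otherwise one side consists only of new vertices. In a link meeting that side, both paths cross the cut at least twice, so the value is at least $2\alpha+2\alpha'=2$. Thus $f(x)\in H(G)$. □

**Theorem 5.2** *There is an $\varepsilon'>0$ such that, for every sufficiently large $n$, there is a non-Hamiltonian graph $G$ with $n$ vertices and maximum degree 3 with the following properties. The commutative rank of $H(G)$ is at most 20. For every integer $k$ with $2\le k\le\varepsilon'n$, the ranks of $H(G)$ with respect to $D_k$ and $A_k$ are $\Theta(n/\log k)$. For the same values of $k$, these two ranks are $\Omega(n/\log k)$ for the subtour relaxation of the complete graph on $n$ vertices.*

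**Proof:** Let $d$ be divisible by 36 and consider $P_d$. The constraint of a vertex in (15) involves at most 19 variables. For each 0-1 assignment to these variables that violates the constraint, write the clause that excludes the assignment. These $O(d)$ clauses define a polytope $T$. By (2) we have $N^{19}(T)\subseteq P_d$, and so $N^{20}(T)=\emptyset$ by Lemma 4.2.

The scheme of Lemma 4.4 is also a scheme for $T$. Only (E1) needs checking. The clauses of a full vertex hold by legality. A clause of any other vertex has at least 16 literals of value at least $\frac12-\delta$, so it holds too.

Choose $d=\Theta(n)$ small enough for Lemma 5.1 to apply, and let $H(G)=f(T)$. The map $f$ is composed of operations that duplicate a co-ordinate, replace $x_i$ by $1-x_i$, or append a constant 0-1 co-ordinate. By Lemma 2.1 of Cook and Dash (2001), $N$ commutes with each of these operations. Hence $N^{20}(H(G))=\emptyset$, and in particular $G$ is not Hamiltonian.

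If $\varepsilon'$ is small enough, Theorem 3.1 and Lemma 2.4 show that $f(\frac12\mathbf 1)\in A_k^t(H(G))$ for all $k\le\varepsilon'n$ with $k\ge2$ and all $t\le\varepsilon'n/\log k$. Together with Lemma 2.1, this gives the lower bounds. Since $G$ has at most $3n/2$ edges, Lemma 2.3 gives the matching upper bounds.

For the complete graph, extend $f$ by zeros and apply Lemma 2.4 again. The surviving point is supported on a non-Hamiltonian graph, so it does not belong to the integer hull. □
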